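# Double Machine Learning of the Effect on the Treated: Efficiency under a Sparse Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov et al. (2017) show that double machine learning (DML) estimates the average treatment effect on the treated (ATTE) at Hahn's bound for an unknown propensity score. Knowing the propensity score lowers this bound. This note asks how much of that gain is delivered by sparsity. For a logistic propensity score with $s$ nonzero coefficients, DML is locally asymptotically minimax if and only if $o(s^2)$ controls explain all of the effect heterogeneity. The bound for a known propensity score is attainable if and only if $s^2$ controls explain none of it. In between, the efficient variance comes from a population Lasso of the conditional effect with penalty of order $1/s$, whenever the constant in the penalty does not matter in the limit. We give an estimator that attains this variance, with uniformly valid confidence intervals that are asymptotically never longer than those of DML.

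## 1. Scores for the Average Treatment Effect on the Treated

We observe $N$ independent copies of $W=(Y,D,Z)$, with outcome $Y$, binary treatment $D$ and controls $Z\in\mathbb R^p$. Write
$$
Y=g_0(D,Z)+\zeta,\quad \mathrm E[\zeta\mid D,Z]=0,\qquad D=m_0(Z)+\nu,\quad \mathrm E[\nu\mid Z]=0 .
$$
The target is $\theta_0=\mathrm E[g_0(1,Z)-g_0(0,Z)\mid D=1]$, which is the ATTE under unconfoundedness. Put $\pi=\mathrm E[D]$ and $w=m_0(1-m_0)$. Define the centered conditional effect and the doubly robust signal by
$$
\tau(Z)=g_0(1,Z)-g_0(0,Z)-\theta_0,
$$
$$
\Gamma=g_0(1,Z)-g_0(0,Z)+\frac{D(Y-g_0(1,Z))}{m_0(Z)}-\frac{(1-D)(Y-g_0(0,Z))}{1-m_0(Z)} .
$$

Hahn (1998) derived two efficiency bounds for $\theta_0$. The efficient score is $\varphi=m_0(\Gamma-\theta_0)/\pi$ when $m_0$ is known, and $\psi=\varphi+\nu\tau/\pi$ when $m_0$ is unrestricted. Their variances are
$$
\underline\sigma^2=\mathrm E[\varphi^2],\qquad \overline\sigma^2=\underline\sigma^2+\mathrm E[w\tau^2]/\pi^2 .
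$$
For the average treatment effect the two bounds coincide, so we discuss only the ATTE.

Chernozhukov et al. (2017) prove that DML attains $\overline\sigma^2$ when the product of the two nuisance errors is $o(N^{-1/2})$. If $g_0$ and $m_0$ have $s^g$ and $s$ nonzero coefficients, this amounts to $s^gs\ll N$ up to logarithms. They highlight the unbalanced case, with small $s$ and large $s^g$, and its endpoint $s=0$. At that endpoint the propensity score is known, and $\overline\sigma^2$ is no longer the bound. *How sparse must the propensity score be before the bound drops, and to what value does it drop?*

To answer, we move between the two scores along a population Lasso path. For $\lambda\ge0$, let
$$
u_\lambda=\arg\min_{u\in\mathbb R^p}\ \tfrac12\mathrm E[w(\tau-Z'u)^2]+\lambda\|u\|_1,
$$
$$
\psi_\lambda=\varphi+\nu Z'u_\lambda/\pi,\qquad \sigma^2(\lambda)=\mathrm E[\psi_\lambda^2]=\underline\sigma^2+\mathrm E[w(Z'u_\lambda)^2]/\pi^2 .
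$$
Then $\underline\sigma^2\le\sigma^2(\lambda)\le\overline\sigma^2$. The score $\psi_\lambda$ need not be Neyman orthogonal, but the derivative of its mean in each logistic coefficient is at most $\lambda/\pi$ in absolute value. We show that $\sigma^2(\lambda)$ is attainable when $\lambda s\to0$ and is a lower bound when $\lambda s\to\infty$.

The case $\lambda=0$ is the bound of Chen, Hong and Tarozzi (2008) for a parametric propensity score. Accepting a small derivative in return for less variance is an idea of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). The closest predecessor is van de Geer (2019). She showed in Gaussian linear regression that the debiased Lasso can fall below its usual variance, and proved efficiency in special cases. Arguments of this kind bound the bias by Hölder's inequality, which here requires $\lambda s\sqrt{\log p}\to0$. The lower bounds of Janková and van de Geer (2018) use paths inside the model, which under exact sparsity move $O(s)$ coefficients. For an effect spread evenly over $k$ controls, the two techniques leave open the range $s\ll k\lesssim s^2\log p$.

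An elbow at $k\asymp s^2$ appears in the minimax rates for linear functionals of sparse normal means (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017; see Xie and Huang, 2025, for general loadings). We borrow random-support priors and low thresholds from that literature. Its results hold up to constant factors, so they do not decide efficiency. Finally, Liu, Mukherjee and Robins (2026) study inadmissibility of DML through its second-order bias. That bias is negligible in our setting, and the gain is in first-order variance.

## 2. Algorithm and Result

Let $\Lambda$ be the logistic function and $L=\log(p\vee N)$. We write $\mathbb E_S$ for the average over a subsample $S$, and $\|\cdot\|$ for the Euclidean or operator norm. The tuning parameters are $\lambda>0$ and $t\in[1,\sqrt L]$. Set
$$
J=\lceil L^2/\lambda^2\rceil,\qquad e_N=\sqrt{JL/N}.
$$
Fix a smooth odd function $f_1$ with $f_1=0$ on $[0,1]$, slope in $[0,1]$ everywhere, and slope $1$ on $[2,\infty)$. Then $f(y)=tf_1(y/t)$ is a smoothed soft threshold.

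> **Algorithm: Cross-Fitting with a Lasso-Shrunk Score**
>
> **Step 1.** Split the sample into a fixed number $K\ge2$ of equal folds $I_k$. For each $k$, split $I_k^c$ into equal parts $S_1,S_2,S_3$ and carry out Steps 2–4.
>
> **Step 2.** On $S_1$, fit $\hat g$ and $\hat m=\Lambda(Z'\hat\gamma)$. Let $\hat w$ and $\hat\Gamma$ be the plug-in versions of $w$ and $\Gamma$.
>
> **Step 3.** With $\bar\theta=\mathbb E_{S_2}[\hat m\hat\Gamma]/\mathbb E_{S_2}[\hat m]$, compute
> $$\hat u\in\arg\min_u\ \tfrac12\mathbb E_{S_2}[\hat w(\hat\Gamma-\bar\theta-Z'u)^2]+\lambda\|u\|_1,\qquad \hat r=\mathbb E_{S_2}[\hat w(\hat\Gamma-\bar\theta-Z'\hat u)Z].$$
>
> **Step 4.** Let $T$ index the $J\wedge p$ largest values of $|\hat r_j|$. Choose a $|T|\times p$ matrix $\Omega$ that minimizes, to within $1$, the largest of
> $$\|\Omega\,\mathbb E_{S_3}[ZZ']\,\Omega'\|,\qquad \max_{i\in S_3}\frac{\|\Omega Z_i\|_\infty}{\sqrt L},\qquad \max_{\|v\|_0\le J,\ \|v\|=1}\frac{\|\Omega\,\mathbb E_{S_3}[\hat wZZ']v-v_T\|}{e_N}.$$
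> Set
> $$y=\sqrt N\big(\hat\gamma_T+\Omega\,\mathbb E_{S_3}[Z(D-\hat m)]\big),\qquad \hat\rho=\sum_{j\in T}\hat r_j\big(f(y_j)/\sqrt N-\hat\gamma_j\big).$$
>
> **Step 5.** Using the fits that belong to each fold, report
> $$\tilde\theta_0=\frac1K\sum_{k=1}^K\frac{\mathbb E_{I_k}[\hat m\hat\Gamma+(D-\hat m)Z'\hat u]+\hat\rho}{\mathbb E_{I_k}[\hat m]},$$
> $$\hat\sigma^2=\frac1{K\hat\pi^2}\sum_{k=1}^K\mathbb E_{I_k}\big[\{\hat m(\hat\Gamma-\tilde\theta_0)+(D-\hat m)Z'\hat u\}^2\big],$$
> where $\hat\pi$ is the treated fraction. The confidence interval is $\mathrm{CI}_N=[\tilde\theta_0\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt N]$.

Fix positive constants $c,C,\varepsilon$ and $q>4$, and sequences $\delta_N,\Delta_N\to0$. The integers $p$ and $s$ may depend on $N$.

**Assumption 2.1.** *Let $\mathcal P$ consist of the distributions $P$ with the following properties.*

1. *$m_0(Z)=\Lambda(Z'\gamma_0)\in[\varepsilon,1-\varepsilon]$, with $\|\gamma_0\|_0\le Cs$.*
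2. *$\|Z\|_\infty\le C$, and every unit vector $u$ satisfies $\mathrm E(Z'u)^2\ge c$ and $\mathrm E\exp\{(Z'u)^2/C\}\le2$.*
3. *$\|Y\|_{P,q}\le C$, $\mathrm E[\zeta^2\mid D,Z]\le C$ and $\|\zeta\|_{P,2}\ge c$.*
4. *With probability at least $1-\Delta_N$, the learners, trained on a fixed fraction of the sample, satisfy*
$$
\|\hat\gamma\|_0\le Cs,\qquad\|\hat\gamma-\gamma_0\|\le C\sqrt{sL/N},\qquad\max_d\|\hat g(d,Z)-g_0(d,Z)\|_{P,2}\le\delta_N/\sqrt{sL}.
$$

**Comment 2.1** (Scope of the conditions). Part 4 is the usual product-rate condition when the propensity score is learned at the rate of $\ell_1$-penalized logistic regression; see Belloni et al. (2017) for primitive conditions. The outcome learner is otherwise arbitrary, $\tau$ need not be linear or sparse, and the covariance matrix of $Z$ is unknown. Under these conditions the DML estimator satisfies
$$
\sqrt N(\hat\theta^{\rm DML}-\theta_0)=N^{-1/2}\textstyle\sum_i\psi(W_i)+o_P(1) \tag{2.1}
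$$
when $s^2L=o(N)$ (Chernozhukov et al., 2017; 2018, Theorems 3.1 and 5.1). ∎

**Theorem 2.1.** *Suppose that $s\to\infty$, $sL^4=o(N\lambda^2)$, $t\to\infty$ and $t\lambda s\to0$. Then, uniformly in $P\in\mathcal P$,*
$$
\sigma(\lambda)^{-1}\sqrt N(\tilde\theta_0-\theta_0)\rightsquigarrow N(0,1),\qquad \hat\sigma^2-\sigma^2(\lambda)\to_P0,\qquad P(\theta_0\in\mathrm{CI}_N)\to1-\alpha .
$$
*If also $\lambda s\sqrt L\to0$, the same conclusions hold with $\hat\rho=0$.*

Suitable tuning parameters exist whenever $s^3L^4=o(N)$, and choosing them requires only an upper bound on the sparsity. With $\hat\rho=0$, the method costs one Lasso per fold beyond DML. Step 4 removes the factor $\sqrt L$, and we do not claim that it is cheap to compute. Like any estimator that exploits knowledge of the propensity score, $\tilde\theta_0$ relies on the propensity model being correct.

## 3. Accounting for the Cost of an Unknown Propensity Score

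Fix a sequence $P_N$ that satisfies parts 1–3 of Assumption 2.1. Let $\mathcal N_N(M)$ be the set of distributions $P$, with logistic coefficient $\gamma_P$ and regression function $g_P$, such that
$$
\|\gamma_P-\gamma_0\|_0\le s,\qquad\Big|\frac{dP}{dP_N}-1\Big|\le\frac s{\sqrt N},\qquad\max_d\|g_P(d,Z)-g_0(d,Z)\|_{P_N,2}\le\frac M{\sqrt N}.
$$
The local asymptotic risk of an estimator sequence $\hat\theta$, and the minimax risk, are
$$
\mathcal R(\hat\theta)=\sup_M\ \liminf_{N\to\infty}\ \sup_{P\in\mathcal N_N(M)}\mathrm E_P\big[N(\hat\theta-\theta_0(P))^2\wedge M\big],\qquad\mathcal R^*=\inf_{\hat\theta}\mathcal R(\hat\theta).
$$
All other population quantities in this section refer to $P_N$.

**Theorem 3.1.** *If $s\to\infty$, $s^2=o(N)$ and $\lambda s\to\infty$, then $\mathcal R^*\ge\liminf_N\sigma^2(\lambda)$.*

**Comment 3.1** (Why the square appears). A unit direction $u$ that is spread over $k\gg s$ coordinates leaves the sparse model. However, $\|u\|_1\le\sqrt k$. If $k=o(s^2)$, then $u$ is therefore the mean of a random vector with $o(s)$ small nonzero entries. The proof shows that the resulting mixture of sparse models is close in total variation to the dense model. ∎

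To state the main result, measure the heterogeneity left unexplained by the best $k$ controls as
$$
U(k)=\min_{\|u\|_0\le k}\mathrm E[w(\tau-Z'u)^2].
$$

**Theorem 3.2.** *Suppose that $s\to\infty$, that $s^3L^4=o(N)$, and that $\underline\sigma^2$ and $\overline\sigma^2$ converge. Suppose also that, for each $M$, the learners satisfy part 4 of Assumption 2.1 on $\mathcal N_N(M)$. Then $\mathcal R(\hat\theta^{\rm DML})=\lim\overline\sigma^2$, and the following hold.*

*(a) If $\sigma^2(A/s)$ has the same limit $\sigma^2$ for every $A>0$, then $\mathcal R^*=\sigma^2$. This value is attained by $\tilde\theta_0$, tuned as in Theorem 2.1 with $\lambda s\to0$ slowly enough.*

*(b) DML is locally asymptotically minimax, that is, $\mathcal R^*=\lim\overline\sigma^2$, if and only if $U(k_N)\to0$ for some $k_N=o(s^2)$.*

*(c) The propensity score is as good as known, that is, $\mathcal R^*=\lim\underline\sigma^2$, if and only if $\liminf_N\{U(0)-U(s^2)\}=0$.*

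Parts (b) and (c) have no logarithmic gap. When the limit of $\sigma^2(A/s)$ depends on $A$, they still decide whether either of Hahn's bounds is the answer, but we do not determine the exact value of $\mathcal R^*$.

## Appendix A. An Example

Let $Z$ consist of a constant and independent random signs, let $m_0\equiv\pi$, and let $\zeta$ be independent $N(0,\sigma_\zeta^2)$ noise. Take $g_0(0,Z)=0$, and let $\tau$ be $(s^g)^{-1/2}$ times the sum of $s^g$ of the signs. Then $w=\pi(1-\pi)$, $U(k)=w(1-k/s^g)_+$ for integer $k$, and
$$
\sigma^2(\lambda)=1+\frac{\sigma_\zeta^2}{w}+\frac{1-\pi}{\pi}\Big(1-\frac{\lambda\sqrt{s^g}}{w}\Big)_+^2 .
$$
Theorem 3.2 gives three regimes.

| Regime | Local minimax risk | DML efficient? |
|---|---|---|
| $s^g\ll s^2$ | $\overline\sigma^2=1/\pi+\sigma_\zeta^2/w$ | yes |
| $s^g\asymp s^2$ | strictly between the two bounds | no |
| $s^g\gg s^2$ | $\underline\sigma^2=1+\sigma_\zeta^2/w$ | no |

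In the last regime the variance of DML exceeds the optimum by a factor that approaches $1/\pi$ as the noise shrinks.

With Lasso learners, part 4 of Assumption 2.1 asks for $s^gsL^2=o(N)$. If $s^g\ge N^{2/3}$, this implies both $s^2=o(s^g)$ and $s^3L^4=o(N)$. For such regressions, the condition that justifies DML already makes the propensity score as good as known.

## Appendix B. Proofs

### Notation

The symbol $\lesssim$ hides constants that depend only on $c,C,\varepsilon,q,K$ and $f_1$. We write $\mathbb G_N$ for the empirical process, $\mathrm{TV}$ for total variation distance, and $\|v\|_{(k)}=\max_{|S|\le k}\|v_S\|$. Put
$$
H=\mathrm E[wZZ'],\qquad b=\mathrm E[w\tau Z],\qquad r=b-Hu_\lambda .
$$
The eigenvalues of $H$ are bounded above and away from zero. The functions $\tau$ and $\varphi$ are bounded in $L^4$. Also $\|b\|\lesssim1$ and $\underline\sigma^2\gtrsim1$.

The first-order condition for $u_\lambda$ is $r\in\lambda\,\partial\|u_\lambda\|_1$. In particular, $|r_j|=\lambda$ on the support of $u_\lambda$. Comparison with $u=0$ gives $\mathrm E[w(\tau-Z'u_\lambda)^2]+2\lambda\|u_\lambda\|_1\le\mathrm E[w\tau^2]$. Hence
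$$
\|r\|_\infty\le\lambda,\qquad r'u_\lambda=\lambda\|u_\lambda\|_1,\qquad\|r\|+\|u_\lambda\|+\lambda\|u_\lambda\|_1+\lambda^2\|u_\lambda\|_0\lesssim1. \tag{B.1}
$$
Thus $u_\lambda'Hu_\lambda\le b'u_\lambda$, and the Cauchy–Schwarz inequality yields $\sigma^2(\lambda)\le\overline\sigma^2$.

Suppose that $u_*$ and $r_*=b_*-H_*u_*$ satisfy the same first-order condition for another pair $(b_*,H_*)$. Put $d=b_*-b-(H_*-H)u_*$. Monotonicity of the subdifferential gives $(u_*-u_\lambda)'(r_*-r)\ge0$, so
$$
r_*-r=d-H(u_*-u_\lambda),\qquad\|u_*-u_\lambda\|^2\lesssim(u_*-u_\lambda)'d. \tag{B.2}
$$

We use two published results.

**(F1)** (Vershynin, 2012, Theorem 5.39 and Remark 5.40.) Consider $n$ i.i.d. vectors in $\mathbb R^l$ with bounded sub-Gaussian norm. With probability at least $1-2e^{-x}$, their sample second-moment matrix is within a constant times $\sqrt{(l+x)/n}+(l+x)/n$ of its mean in operator norm.

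**(F2)** (The van Trees inequality; Gill and Levit, 1995.) Let $h$ have a squared-cosine prior on $[-M_0,M_0]$, whose information is less than $10/M_0^2$. In a smooth family with Fisher information at most $I$, the Bayes quadratic risk for $\kappa h$ is at least $\kappa^2/(I+10/M_0^2)$.

### Proof of Theorem 2.1

We prove an expansion that will also be needed when $\lambda s$ does not vanish.

**Lemma B.1.** *Let $s\to\infty$, $sL^4=o(N\lambda^2)$ and $t\lambda s=O(1)$. Along any sequence in $\mathcal P$,*
$$
\sqrt N(\tilde\theta_0-\theta_0)=\mathbb G_N\psi_\lambda+B_N+R_N+o_P(1),
$$
*where $B_N$ is nonrandom, $|B_N|\lesssim t\lambda s$, and $\mathrm ER_N^2\lesssim(1+\lambda^2s^2)/t^2+o(1)$.*

**Proof.** The conditions imply $s=o(J)$, $e_N\sqrt{sL}\to0$ and $s^3L^4=o(N)$. Fix a fold and condition on $S_1$, on the event in part 4 of Assumption 2.1. Then $\Delta=\gamma_0-\hat\gamma$ has $O(s)$ nonzero entries, $\sqrt N\|\Delta\|\lesssim\sqrt{sL}$, and $Z'\Delta\to0$ uniformly. In particular, $\hat m$ is bounded away from $0$ and $1$. Moreover,
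$$
m_0-\hat m=\hat wZ'\Delta+O((Z'\Delta)^2),\qquad|\hat w-w|\lesssim|Z'\Delta|,\qquad\mathrm E[\hat\Gamma\mid Z]-\theta_0=\tau+\beta, \tag{B.3}
$$
where
$$
\beta=(\hat m-m_0)\Big\{\frac{\hat g(1,Z)-g_0(1,Z)}{\hat m}+\frac{\hat g(0,Z)-g_0(0,Z)}{1-\hat m}\Big\},\qquad\mathrm E|\beta|=o(N^{-1/2}).
$$

**Step 1:** (Main Step). Let $x=\sqrt N\gamma_0$. Steps 2–4 show that
$$
\|\hat u-u_\lambda\|+\|\hat r-r\|_{(J)}=O_P(e_N), \tag{B.4}
$$
$$
\sqrt N(\hat\rho-r'\Delta)=\sum_jr_j\{f(x_j)-x_j\}+R+o_P(1), \tag{B.5}
$$
with $\mathrm ER^2\lesssim(1+\lambda^2s^2)/t^2+o(1)$.

Put $\hat\chi=\hat m(\hat\Gamma-\theta_0)+(D-\hat m)Z'\hat u$. By (B.3), (B.4) and $\mathrm E[m_0\tau]=0$, its mean over a new observation is
$$
-b'\Delta+\hat u'H\Delta+O_P(\|\Delta\|^2)+o(N^{-1/2})=-r'\Delta+o_P(N^{-1/2}).
$$
Also $\|\hat\chi-\pi\psi_\lambda\|_{P,2}=o_P(1)$. Chebyshev's inequality, conditionally on $I_k^c$, gives
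$$
\mathbb E_{I_k}[\hat\chi]+\hat\rho=\pi\,\mathbb E_{I_k}[\psi_\lambda]+(\hat\rho-r'\Delta)+o_P(N^{-1/2}).
$$
Divide by $\mathbb E_{I_k}[\hat m]=\pi+o_P(1)$ and average over folds. The lemma follows with $B_N=\pi^{-1}\sum_jr_j\{f(x_j)-x_j\}$. This sum has $O(s)$ nonzero terms, each at most $2t\lambda$ in absolute value.

**Step 2:** We prove (B.4). Let $\hat H=\mathbb E_S[\hat wZZ']$ for $S=S_2$ or $S_3$. Let $\mathcal U$ be a subspace of dimension at most $J$ that is independent of the data in $S$. Apply (F1) to $\hat w^{1/2}Z$ on the span of $\mathcal U$ and any $2J$ coordinate vectors, and take a union bound with deviation parameter $5JL$. Since $\|\mathrm E[\hat wZZ']-H\|\lesssim\|\Delta\|\lesssim e_N$, with probability tending to one,
$$
|v_1'(\hat H-H)v_2|\lesssim e_N\|v_1\|\|v_2\| \tag{B.6}
$$
whenever each of $v_1,v_2$ is $J$-sparse or lies in $\mathcal U$.

Take $S=S_2$ and put $\hat b=\mathbb E_S[\hat w(\hat\Gamma-\bar\theta)Z]$. We make three observations.

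- By symmetrization, Hoeffding's inequality and $\|Z\|_\infty\le C$, the vector $\mathbb E_S[\hat w(\hat\Gamma-\theta_0)Z]$ is within $O_P(\sqrt{L/N})$ of its mean in sup norm.
- That mean is $b+\mathrm E[(\hat w-w)\tau Z]+\mathrm E[\hat w\beta Z]$. The second term has Euclidean norm $O(\|\Delta\|)$, and the third has sup norm $o(N^{-1/2})$.
- By (B.3), $\bar\theta-\theta_0=O_P(e_N)$. By (B.6), $\|\mathbb E_S[\hat wZ]\|_{(J)}=O_P(1)$.

Together these give $\|\hat b-b\|_{(J)}=O_P(e_N)$.

Comparing the Lasso objective with its value at zero shows that the weighted mean squared residual and $\hat u'\hat H\hat u$ are $O_P(1)$. By Cauchy–Schwarz and (B.6), $\|\hat r\|_{(J)}=O_P(1)$. Now $|\hat r_j|=\lambda$ on the support of $\hat u$, while $J\lambda^2\to\infty$. Hence $\|\hat u\|_0<J$ with probability tending to one, and then $\|\hat u\|=O_P(1)$ by (B.6). By (B.1), $u_\lambda$ is also $J$-sparse for large $N$.

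Apply (B.2) to $(\hat b,\hat H)$. We have $\|d\|_{(J)}=O_P(e_N)$, and $\hat u-u_\lambda$ is $2J$-sparse. This proves (B.4). In particular, $\|\hat r_T\|\lesssim1$ with probability tending to one.

**Step 3:** We reduce (B.5) to a statement about thresholding. Let $v$ have $O(s)$ nonzero entries and norm $O(\sqrt{sL})$. Since $|\hat r_j|\le\|\hat r_T\|/\sqrt J$ outside $T$,
$$
|\hat r_T'v_T-r'v|\le\|\hat r-r\|_{(J)}\|v\|+\frac{\|\hat r_T\|\,\|v\|_1}{\sqrt J}=O_P\Big(e_N\sqrt{sL}+\frac{\lambda s}{\sqrt L}\Big)=o_P(1). \tag{B.7}
$$
This applies to $v=\sqrt N\Delta$. Because $t\le\sqrt L$, it also applies to $v=(f(x_j)-x_j)_j$.

Now take $S=S_3$. The rows of $H^{-1}$ indexed by $T$ form a candidate for $\Omega$. With probability tending to one, its three criteria are bounded by a constant. For the first and third, use (B.6) with $\mathcal U$ the span of these rows. For the second, use a sub-Gaussian union bound. The chosen $\Omega$ therefore has bounded criteria too.

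Put $a_i=\sqrt N\,\Omega Z_i/|S_3|$ and $\xi=\sum_{i\in S_3}a_i\nu_i$. On the event just described,
$$
\Big\|\sum_ia_ia_i'\Big\|\lesssim1,\qquad\max_i\|a_i\|_\infty\lesssim\sqrt{L/N}. \tag{B.8}
$$
By (B.3),
$$
\|y-x_T-\xi\|\lesssim\sqrt N\|\Omega\hat H\Delta-\Delta_T\|+\sqrt N\{\mathbb E_{S_3}(Z'\Delta)^4\}^{1/2}=O_P\big(e_N\sqrt{sL}+sL/\sqrt N\big)=o_P(1).
$$
Since $f$ is $1$-Lipschitz, this and (B.7) give
$$
\sqrt N(\hat\rho-r'\Delta)=F(\xi)+o_P(1),\qquad F(\xi)=\sum_{j\in T}\hat r_j\{f(x_j+\xi_j)-x_j\}.
$$

**Step 4:** We bound the mean and variance of $F$. Condition on $S_1$, $S_2$ and the controls in $S_3$, on the event where (B.8) holds and $\|\hat r_T\|\lesssim1$. The $\nu_i$ are then independent and centered, and $\|\hat r\|_\infty\le\lambda$.

If $x_j\ne0$, Taylor's formula gives $\mathrm Ef(x_j+\xi_j)=f(x_j)+O(1/t)$. If $x_j=0$, replace each $\nu_i$ by $-\nu_i$ in turn. The first two moments agree and $f$ is odd, so a third-order Taylor expansion gives
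$$
2|\mathrm Ef(\xi_j)|=|\mathrm Ef(\xi_j)-\mathrm Ef(-\xi_j)|\lesssim\sum_i|a_{ij}|^3\lesssim\sqrt{L/N}.
$$
As $\|\hat r_T\|_1\lesssim\sqrt J$, we obtain
$$
\mathrm EF=\sum_{j\in T}\hat r_j\{f(x_j)-x_j\}+O(\lambda s/t+e_N).
$$

Redrawing one $\nu_i$ changes $F$ by at most $|a_i'\nabla F(\xi)|+O(\sqrt JL/N)$. The Efron–Stein inequality and (B.8) yield
$$
\operatorname{Var}F\lesssim\mathrm E\|\nabla F\|^2+\frac{JL^2}N\lesssim s\lambda^2+\max_j\Pr(|\xi_j|>t)+o(1)\lesssim t^{-2}+o(1).
$$
Let $R=F-\sum_{j\in T}\hat r_j\{f(x_j)-x_j\}$ on the conditioning events, and $R=0$ otherwise. A second use of (B.7) proves (B.5), and hence the lemma. ∎

Under the conditions of Theorem 2.1, $B_N$ and $R_N$ vanish. The score $\psi_\lambda$ has bounded fourth moment and variance bounded away from zero, so Lyapunov's theorem gives normality. Consistency of $\hat\sigma^2$ follows from $\|\hat\chi-\pi\psi_\lambda\|_{P,2}=o_P(1)$, the conditional Markov inequality and the law of large numbers. These conclusions hold along every sequence in $\mathcal P$, and therefore uniformly.

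Finally, $\sqrt N|r'\Delta|\lesssim\lambda s\sqrt L$. When this tends to zero, Step 1 applies with $\hat\rho=0$. ∎

### Proof of Theorem 3.1

**Step 1:** We construct the local alternatives. Write $P=P_N$ and $\varphi=\varphi_1+\varphi_2$, where
$$
\varphi_1=\frac{m_0\tau}\pi,\qquad\varphi_2=\Big(D-\frac{m_0(1-D)}{1-m_0}\Big)\frac\zeta\pi .
$$
Clip both functions at $\pm\sqrt s$. Center the first unconditionally and the second conditionally on $(D,Z)$, and call the results $\bar\varphi_1,\bar\varphi_2$. Then $\|\bar\varphi_l-\varphi_l\|_{P,2}\to0$ for $l=1,2$.

For $h\in\mathbb R$ and $\delta\in\mathbb R^p$, put $m_\delta=\Lambda(Z'\gamma_0+Z'\delta/\sqrt N)$ and define
$$
\frac{dP_{h,\delta}}{dP}=\Big(1+\frac{h\bar\varphi_1}{\sqrt N}\Big)\Big(1+\frac{h\bar\varphi_2}{\sqrt N}\Big)\Big(1+\frac{\nu(m_\delta-m_0)}w\Big),
$$
$$
\frac{dQ_{h,\delta}}{dP}=1+\frac{h(\bar\varphi_1+\bar\varphi_2)+\nu Z'\delta}{\sqrt N}.
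$$
The propensity score of $P_{h,\delta}$ is $m_\delta$. Fix $M_0\ge1$ and a small constant $a_0\le1/4$, and restrict attention to
$$
|h|\le M_0,\qquad\|\delta\|_1\le a_0s,\qquad\|\delta\|\le2\sqrt s .
$$
All remainders below are uniform over this set.

For large $N$, both density ratios are within $s/\sqrt N$ of one. Their difference has $L^2(P)$ norm $O(s/N)$, by Taylor's formula and the fourth-moment bounds. The one-observation $\chi^2$ divergence is therefore $O(s^2/N^2)$, and
$$
\mathrm{TV}(P_{h,\delta}^N,Q_{h,\delta}^N)\to0 . \tag{B.9}
$$

The regression function of $P_{h,\delta}$ is $g_0+h\,\mathrm E[\zeta\bar\varphi_2\mid D,Z]/\sqrt N$, and this conditional expectation is bounded. Thus $P_{h,\delta}\in\mathcal N_N(M)$ when $\|\delta\|_0\le s$ and $M$ is large.

Let $\ell(Z)=\mathrm E[\zeta\bar\varphi_2\mid D=1,Z]-\mathrm E[\zeta\bar\varphi_2\mid D=0,Z]$, so that $\mathrm E[m_0\ell]=\pi\mathrm E[\varphi_2\bar\varphi_2]$. Then
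$$
\theta_0(P_{h,\delta})-\theta_0=\frac{\mathrm E[(1+h\bar\varphi_1/\sqrt N)\,m_\delta\,(\tau+h\ell/\sqrt N)]}{\pi+o(1)} .
$$
The numerator equals $\{h\pi\mathrm E[\varphi_1\bar\varphi_1+\varphi_2\bar\varphi_2]+b'\delta\}/\sqrt N+O(s/N)$. So, whenever $b'\delta$ is bounded,
$$
\sqrt N\{\theta_0(P_{h,\delta})-\theta_0\}=h\underline\sigma^2+b'\delta/\pi+o(1). \tag{B.10}
$$

**Step 2:** We replace a dense direction by a mixture of sparse ones.

**Lemma B.2.** *Fix $M_1\ge1$. Let $0<a\le a_0$, $\|u\|\le M_1$ and $\|u\|_1\le a^2s$. For large $N$ there is a distribution $\mu_u$, not depending on $h$, on vectors $\delta$ with*
$$
\|\delta\|_0\le s,\qquad\|\delta\|_1\le as,\qquad\|\delta-u\|^2\le s,\qquad|b'(\delta-u)|\le s^{-1/10}, \tag{B.11}
$$
*such that, uniformly in $u$, $a$ and $|h|\le M_0$,*
$$
\mathrm{TV}\Big(\int P_{h,\delta}^N\,d\mu_u(\delta),\ Q_{h,u}^N\Big)\lesssim M_1\sqrt a+o(1).
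$$

**Proof.** Draw the coordinates of $\delta$ independently. If $|u_j|>a\wedge s^{-1/4}$, set $\delta_j=u_j$. Otherwise, set $\delta_j=a\operatorname{sign}(u_j)$ with probability $|u_j|/a$, and $\delta_j=0$ with the remaining probability. The coordinates of $\omega=\delta-u$ are centered and bounded by $a$. Their variances satisfy $V_j\le a|u_j|$ and $V_j\le s^{-1/4}$. Hence
$$
\mathrm E\|\delta\|_0\le as+M_1^2\sqrt s,\qquad\mathrm E\|\delta\|_1\le a^2s,\qquad\mathrm E\|\omega\|^2\le a^3s,\qquad\mathrm E(b'\omega)^2\lesssim s^{-1/4}.
$$
By Markov's inequality, (B.11) has probability at least $1-3a-o(1)$. Let $\mu_u$ be the conditional law of $\delta$ given (B.11).

Put $\Sigma=\mathrm E[\nu^2ZZ'/(dQ_{h,u}/dP)]$, so that $\|\Sigma\|\lesssim1$. For $\delta$ and $\tilde\delta$ in the support of $\mu_u$, with $\tilde\omega=\tilde\delta-u$,
$$
\int\frac{dQ^N_{h,\delta}\,dQ^N_{h,\tilde\delta}}{dQ^N_{h,u}}=\Big(1+\frac{\omega'\Sigma\tilde\omega}N\Big)^N\le\exp(\omega'\Sigma\tilde\omega).
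$$
Fix $\tilde\omega$ and write $v=\Sigma\tilde\omega$. Under the unconditioned product law of $\omega$,
$$
\mathrm E\exp(\omega'v)\le\exp G(\tilde\omega),\qquad G(\tilde\omega)=\sum_jV_jv_j^2e^{|v_j|}.
$$

Now let $\tilde\omega$ have the product law. Each $v_j$ is a sum of independent, centered, bounded terms, with variance $\sum_l\Sigma_{jl}^2V_l\lesssim1$. Therefore $\mathrm Ee^{\pm2v_j}\le\exp\{O(\operatorname{Var}v_j)\}$. Since $z^2e^{|z|}\lesssim\cosh(2z)-1$, it follows that
$$
\mathrm EG\lesssim\sum_{j,l}V_j\Sigma_{jl}^2V_l\le\Big(\max_j\sum_l\Sigma_{jl}^2\Big)\sum_jV_j^2\lesssim a^2M_1^2 .
$$
Thus $\Pr(G>a)\lesssim aM_1^2$. We may assume that $aM_1^2$ is small, since the claim is otherwise trivial.

Condition $\mu_u$ further on $G\le a$. This changes the mixture by $O(aM_1^2)$ in total variation. The resulting mixture of the $Q^N_{h,\delta}$ has $\chi^2$ divergence from $Q^N_{h,u}$ at most
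$$
\frac{e^a}{\Pr\{\text{(B.11) holds and }G\le a\}^2}-1\lesssim aM_1^2+o(1).
$$
The inequality $\mathrm{TV}\le\sqrt{\chi^2}$ and (B.9) finish the proof. ∎

**Step 3:** (Main Step). Draw $h$ from the prior in (F2), and then draw $\delta$ from $\mu_u$ with $u=hu_\lambda/\pi$. By (B.1), Lemma B.2 applies for large $N$ with $a=(\lambda s)^{-1/3}\to0$. By (B.10) and (B.11), the rescaled target equals $\kappa h+o(1)$, where
$$
\kappa=\underline\sigma^2+b'u_\lambda/\pi^2\ge\sigma^2(\lambda).
$$

The rescaled targets lie in a bounded interval. Project $\sqrt N(\hat\theta-\theta_0)$ onto this interval. For large $M$, the truncated loss of $\hat\theta$ is at least the squared loss of the projection, which is bounded. Lemma B.2 therefore lets us replace the mixture by $Q^N_{h,hu_\lambda/\pi}$ at a cost of $o(1)$.

This family has Fisher information $\sigma^2(\lambda)+o(1)$, uniformly in $h$. By (F2), the Bayes risk is at least
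$$
\frac{\kappa^2}{\sigma^2(\lambda)+10/M_0^2}-o(1)\ge\sigma^2(\lambda)-\frac{10}{M_0^2}-o(1).
$$
The prior is supported in $\mathcal N_N(M)$. Letting $M_0\to\infty$ proves the theorem. ∎

### Proof of Theorem 3.2

**Step 1:** We record continuity over the neighborhood. Take any sequence $P_*\in\mathcal N_N(M)$, and mark its population quantities with a star. For large $N$ it satisfies Assumption 2.1, with enlarged constants that do not depend on $M$.

The density ratio tends to one uniformly, so $m_*-m_0\to0$ uniformly. Also $\|\tau_*-\tau\|_{P_N,2}\to0$. Hence $\|b_*-b\|+\|H_*-H\|\to0$, and both of Hahn's bounds change by $o(1)$. By (B.2), $\sigma_*^2(\lambda)-\sigma^2(\lambda)\to0$ uniformly in $\lambda$.

With (2.1), this gives $\mathcal R(\hat\theta^{\rm DML})=\lim\overline\sigma^2$. With Theorem 2.1, it gives $\mathcal R(\tilde\theta_0)=\liminf\sigma^2(\lambda)$ for any tuning allowed there.

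**Step 2:** We prove (a). A diagonal argument gives sequences $\lambda_-$ and $\lambda_+$ with
$$
\lambda_-s\to0,\qquad sL^4=o(N\lambda_-^2),\qquad\lambda_+s\to\infty,\qquad\sigma^2(\lambda_\pm)\to\sigma^2 .
$$
Apply Theorem 3.1 with $\lambda_+$. Apply Step 1 with $\lambda_-$ and $t=\sqrt L\wedge(\lambda_-s)^{-1/2}$.

**Step 3:** We prove (b). Suppose that $U(k_N)\to0$ with $k_N=o(s^2)$, and let $u$ attain $U(k_N)$. Then $\|u\|\lesssim1$, so $\|u\|_1=o(s)$. Choose $\lambda$ with $\lambda s\to\infty$ and $\lambda\|u\|_1\to0$. Comparing the Lasso objective at $u_\lambda$ and at $u$ gives $\mathrm E[w(\tau-Z'u_\lambda)^2]\to0$. Thus $\sigma^2(\lambda)-\overline\sigma^2\to0$, and Theorem 3.1 shows that DML is minimax.

Conversely, suppose that no such $k_N$ exists. By a diagonal argument, there is $c_1>0$ with $U(c_1s^2)\ge2c_1$ along a subsequence. We work along it, under an arbitrary sequence from $\mathcal N_N(M)$, and omit the stars. By Step 1, $U(c_1s^2)\ge c_1$ eventually.

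Set $\lambda=A/s$, with the constant $A$ so large that (B.1) gives $\|u_\lambda\|_0\le c_1s^2$. Then
$$
\mathrm E[\psi(\psi-\psi_\lambda)]=\frac{\mathrm E[w(\tau-Z'u_\lambda)^2]+\lambda\|u_\lambda\|_1}{\pi^2}\ge c_1 .
$$
For constants $t\ge1$ and $\eta\in(0,1)$, consider the estimator $(1-\eta)\hat\theta^{\rm DML}+\eta\tilde\theta_0$. By (2.1) and Lemma B.1, its rescaled error is
$$
\mathbb G_N\psi+\eta\{\mathbb G_N(\psi_\lambda-\psi)+B_N+R_N\}+o_P(1).
$$
Because $B_N$ is nonrandom, it is uncorrelated with $\mathbb G_N\psi$. The truncated risk is therefore at most
$$
\overline\sigma^2-2\eta c_1+C_1\eta(1+A)/t+C_1\eta^2(1+t^2A^2)+o(1),
$$
where $C_1$ does not depend on $M$, $t$ or $\eta$. Taking $t$ large and then $\eta$ small gives $\mathcal R^*<\lim\overline\sigma^2$.

**Step 4:** We prove (c). Theorem 3.1 gives $\mathcal R^*\ge\lim\underline\sigma^2$. The eigenvalue bounds on $H$ give $U(0)-U(k)\asymp\|b\|_{(k)}^2$.

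Suppose that $\|b\|_{(s^2)}\to0$ along a subsequence. By (B.1),
$$
u_\lambda'Hu_\lambda\le b'u_\lambda\lesssim\{1+(\lambda s)^{-1}\}\|b\|_{(s^2)} .
$$
The right side tends to zero along the subsequence if $\lambda s\to0$ slowly enough. Step 1 then gives $\mathcal R(\tilde\theta_0)=\lim\underline\sigma^2$.

Conversely, suppose that $\|b\|_{(s^2)}\ge c_1>0$ for all large $N$. Choose an $s^2$-sparse unit vector $v$ with $b'v\ge c_1$, and note that $\|v\|_1\le s$. For a small constant $a$, Lemma B.2 applies to $u=a^2v$ with $M_1=1$. The $\chi^2$ identity in its proof also gives $\mathrm{TV}(Q^N_{h,u},Q^N_{h,0})\lesssim a^2$. We can therefore fix $a$, independently of $M_0$, so that for large $N$
$$
\mathrm{TV}\Big(\int P^N_{h,\delta}\,d\mu_u(\delta),\ P^N_{h,0}\Big)\le\frac12\qquad\text{for all }|h|\le M_0 .
$$

Draw $h$ from the prior in (F2). Independently, let $\delta=0$ with probability $1/2$, and draw $\delta$ from $\mu_u$ otherwise. The likelihood of $P_{h,\delta}$ is a function of $h$ times a function of $\delta$, so $h$ and $\delta$ remain independent given the data. The Bayes quadratic risk for $h\underline\sigma^2+b'\delta/\pi$ is thus
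$$
\mathrm E\operatorname{Var}(h\underline\sigma^2\mid\text{data},\delta)+\mathrm E\operatorname{Var}(b'\delta/\pi\mid\text{data},h).
$$

By (B.9) and (F2), the first term is at least $\underline\sigma^2-10/M_0^2-o(1)$. In the second term, the two hypotheses have targets at least $a^2c_1/2$ apart, and every test between them has average error probability at least $1/4$. That term is therefore at least $a^4c_1^2/64$.

Use (B.10) and the projection argument from the proof of Theorem 3.1, and let $M_0\to\infty$. This gives $\mathcal R^*\ge\lim\underline\sigma^2+a^4c_1^2/64$. ∎

## References

Athey, S., G. Imbens and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society B* 80, 597–623.

Belloni, A., V. Chernozhukov, I. Fernández-Val and C. Hansen (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica* 85, 233–298.

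Cai, T. T. and M. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics* 32, 552–576.

Chen, X., H. Hong and A. Tarozzi (2008). Semiparametric efficiency in GMM models with auxiliary data. *Annals of Statistics* 36, 808–843.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen and W. Newey (2017). Double/debiased/Neyman machine learning of treatment effects. *American Economic Review* 107(5), 261–265.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Collier, O., L. Comminges and A. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics* 45, 923–958.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

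Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Janková, J. and S. van de Geer (2018). Semiparametric efficiency bounds for high-dimensional models. *Annals of Statistics* 46, 2336–2359.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2869–2909.

Liu, L., R. Mukherjee and J. Robins (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electronic Journal of Statistics* 13, 2970–3008.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

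Xie, J. and D. Huang (2025). Minimax and adaptive estimation of general linear functionals under sparsity. Preprint.
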